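# Clouds or scatter: the exact cost of spikes in the estimation of a smooth curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a smooth curve observed with Gaussian noise and spikes of a common height, and ask which arrangement of the spikes makes the curve hardest to estimate. We find the minimax risk over Sobolev balls, including its constant, when spikes may sit anywhere. A local spike density $p$ multiplies the noise variance by an explicit factor $v(p)$. A bound on the overall proportion of spikes multiplies it by the least concave majorant of $v$. An estimator built on an unbiased version of the E-step attains this risk without knowing the arrangement or the smoothness. For spikes at least $3.6$ noise standard deviations tall, even scatter is the worst arrangement. For sufficiently rare spikes at most one standard deviation tall, clouds are strictly worse. We also determine the order of the number of spikes that can be tolerated at no cost.

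## 1. Introduction and Motivation

Functional data such as electricity loads and temperature indices often consist of a smooth trend on which some observations have been lifted by spikes. Dang, Cremona and Chiaromonte (2022) proposed *smoothEM*, which separates the two components by combining penalized splines with an EM algorithm. Their theory concerns independent, identically distributed spikes. Their simulations also include spikes clumped into "hovering clouds", and the algorithm does about as well on these. This raises a question about the problem itself: are clouds harder than the same number of scattered spikes, and exactly how much does each arrangement cost?

Existing results do not answer it. Vinas and Amini (2023) study the sum of a continuous function and a finite-valued one. They prove identifiability, and consistency under a spectral condition on the finite-valued part. Huang, Li and Wang (2013) and Butucea, Ngueyep Tzoumpe and Vandekerkhove (2017) obtain rates and limit laws for mixtures of regression curves, but require smoothly varying weights. If a fixed proportion of the observations have spikes of arbitrary sizes, even a constant baseline can be estimated only at a logarithmic rate (Kotekal and Gao, 2024).

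With a common, fixed height, all arrangements turn out to share one rate, so the comparison needs exact constants. Such constants are known for Gaussian errors (Pinsker, 1980; Nussbaum, 1985), heteroscedastic errors (Efromovich and Pinsker, 1996) and known regular families of response distributions (Efromovich, 1996). To our knowledge, none is available for arbitrarily placed spikes.

In symbols, we observe
$$
y_i=f(x_i)+\xi_i,\qquad \xi_i=\mu z_i+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1}
$$
The $\epsilon_i$ are independent $N(0,\sigma^2)$, and $\mu,\sigma>0$ are fixed. The pattern $z\in\{0,1\}^n$ is unknown and deterministic, with mean $\bar z<1/2$. Spikes may be a local majority, and may fill whole intervals. We write $\gamma=\mu^2/\sigma^2$.

Section 2 collects the background and defines $v$. Section 3 describes the estimator. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Supplementary Material.

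## 2. Technical background

### 2.1 Smoothing without spikes

For an integer $\beta\ge1$, let $W=W(\beta,Q)$ be the Sobolev ball of 1-periodic functions with $\|f^{(\beta)}\|^2\le Q$, where $\|\cdot\|$ is the norm of $L_2[0,1]$. Put $s=2\beta/(2\beta+1)$ and $r_n=n^{-s/2}$. Without spikes, the minimax squared error over $W$ is asymptotic to Pinsker's bound
$$
P_n=\{Q(2\beta+1)\}^{1-s}\Big\{\frac{\beta\sigma^2}{\pi(\beta+1)n}\Big\}^{s}.
$$
Multiplying the noise variance by $V$ changes this to
$$
P_nV^s=\frac{\beta\sigma^2V\,\Omega_V}{\pi(\beta+1)n},\qquad\text{where}\quad
\Omega_V^{2\beta+1}=\frac{\pi nQ(\beta+1)(2\beta+1)}{\beta\sigma^2V}. \tag{2}
$$

Let $\Lambda_{k,T}$ be the filter that multiplies the $j$th Fourier coefficient by $\lambda_j=(1-|j/T|^k)_+$, $j\in\mathbb Z$. For $k=\beta$, its squared bias on $W$ is at most $Q(2\pi T)^{-2\beta}$, and $\sum\lambda_j^2\sim4\beta^2T/\{(\beta+1)(2\beta+1)\}$. Thus, for $2\pi T\sim\Omega_V$,
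$$
\sup_{f\in W}\|f-\Lambda_{\beta,T}f\|^2+\frac{\sigma^2V}{n}\sum_j\lambda_j^2\le(1+o(1))P_nV^s. \tag{3}
$$

### 2.2 Gaussian mixtures with an unknown weight

Let $\phi_0$ and $\phi_1$ be the densities of $N(0,\sigma^2)$ and $N(\mu,\sigma^2)$. For $p\in[0,1]$, let $E_p$ denote expectation under $g_p=(1-p)\phi_0+p\phi_1$. The score and the information for the weight are
$$
S_p=\frac{\phi_1-\phi_0}{g_p},\qquad J(p)=E_pS_p^2 .
$$
Define
$$
h(p)=\frac1{J(p)}-p(1-p),\qquad I(p)=1-\gamma h(p),\qquad v(p)=\frac1{I(p)}. \tag{4}
$$
These functions depend on $(\mu,\sigma)$ only through $\gamma$. Lemma 1 shows that $I(p)/\sigma^2$ is the information for the location of the mixture when its weight is unknown.

The E-step assigns to a residual the posterior membership $\pi_p=p+p(1-p)S_p$. We use instead
$$
M_p=p+S_p/J(p),
$$
which satisfies $E_0M_p=0$ and $E_1M_p=1$. This is the classical locally best unbiased estimator of a mixing proportion (see Boes, 1966). The corresponding corrected residual is
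$$
\psi_p(\xi)=v(p)\{\xi-\mu M_p(\xi)\}.
$$

## 3. The unbiased-membership approach

Posterior memberships are unsuitable when the spike density varies. With working weight $p_0$ and local density $p$,
$$
E_p\{\xi-\mu\pi_{p_0}(\xi)\}=\mu(p-p_0)J(p_0)h(p_0),
$$
which vanishes only if $p=p_0$. In contrast, $\psi_{p_0}$ has mean zero at every observation, spiked or not. A wrong weight affects only its efficiency.

### 3.1 The algorithm

Split the indices into $\lfloor\sqrt n\rfloor$ consecutive blocks whose sizes $m_b$ differ by at most one. Let $B_b$ be the union of the intervals $((i-1)/n,i/n]$ over block $b$. Fix an integer $\bar\beta$, an upper bound on the smoothness.

**S1.** In each block compute the mean $\bar y_b$ and the second and third central sample moments $k_{2b},k_{3b}$. Let $\check p_b\in[0,1]$ minimize
$$
|k_{2b}-\sigma^2-\mu^2p(1-p)|+|k_{3b}-\mu^3p(1-p)(1-2p)|.
$$

**S2.** Add integer multiples of $\mu$ to the numbers $\bar y_b-\mu\check p_b$ to obtain levels $\tilde t_b$ with
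$$
|\tilde t_{b+1}-\tilde t_b|\le\mu/2,\qquad \sum_b\frac{m_b}n(\bar y_b-\tilde t_b)\in[-\mu/4,3\mu/4).
$$
Let $\tilde p_b$ be the point of $[0,1]$ nearest to $(\bar y_b-\tilde t_b)/\mu$.

**S3.** Average $\psi_{\tilde p_b}(y_i-\tilde t_b)$ over block $b$, truncate the result to $[-\mu,\mu]$, and add $\tilde t_b$. Let $Y$ be the step function taking this value on $B_b$. Put $\hat V=\sum_b(m_b/n)v(\tilde p_b)$.

**S4.** Among integers $1\le k\le\bar\beta$ and $n^{1/(2\bar\beta+2)}\le T\le n^{2/5}$, choose $\Lambda=\Lambda_{k,T}$ to minimize
$$
\|Y-\Lambda Y\|^2+\frac{2\sigma^2\hat V}{n}\sum_j\lambda_j .
$$
Return $\hat f=\Lambda Y$.

### 3.2 Some observations and remarks

A block made entirely of spikes looks like a spike-free block at a higher level. Step S1 therefore finds the level only modulo $\mu$, and S2 removes the ambiguity by phase unwrapping (Itoh, 1982). Smoothing robust block summaries is an idea of Brown, Cai and Zhou (2008), who use medians. Step S4 is Mallows' criterion, and our analysis of it follows Li (1987).

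Now suppose that $(\mu,\sigma)$ is only known to lie in a compact rectangle $K\subset(0,\infty)^2$. Let $\mathrm{sw}(z)$ be the proportion of indices $i<n$ with $z_i\ne z_{i+1}$, and assume $\mathrm{sw}(z)\ge q_0>0$. We then add a preliminary step.

**S0.** Fit
$$
G_{q,\mu,\sigma}(t)=e^{-\sigma^2t^2}(1-q+q\cos\mu t),\qquad (q,\mu,\sigma)\in[q_0,1]\times K,
$$
to $\hat G(t)=(n-1)^{-1}\sum_i\cos\{t(y_{i+1}-y_i)\}$ by least squares in $L_2[0,1]$. Use the resulting $(\hat\mu,\hat\sigma)$ in S1–S4.

Some restriction on $z$ is necessary when $\mu$ is unknown. Let the spikes fill a fixed interval, and let $H$ be its indicator smoothed at scale $\ell=n^{-1/(2\beta)}$. Compare the pairs (curve, height) equal to $(0,\mu)$ and $(-dH,\mu+d)$, with $d^2=c\ell^{2\beta-1}$ and $c$ small. Both curves lie in $W$, and the Kullback–Leibler divergence is $O(n\ell d^2)=O(1)$. The two-point bound gives a risk of order at least $n^{-(2\beta-1)/(2\beta)}$, which is much larger than $P_n$.

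## 4. Theoretical remarks and guarantees

### 4.1 Results for the minimax risk

A *profile* is a measurable function $p:[0,1]\to[0,1]$ with $\int p<1/2$. We give profiles the $L_1$ distance and put
$$
\mathcal V(p)=\int_0^1v(p(x))\,dx .
$$
The profile $p_z$ of a pattern $z$ equals, on $B_b$, the proportion $p_b$ of spikes in block $b$.

**Theorem 1 (Guarantee for every spike pattern).** *Let $\beta\le\bar\beta$. Uniformly over $f\in W$ and all $z$ with $\bar z<1/2$, the estimator S1–S4 satisfies*
$$
E\|\hat f-f\|^2\le(1+o(1))\,P_n\,\mathcal V(p_z)^s .
$$
*With S0, the same bound holds uniformly over $(\mu,\sigma)\in K$, for the patterns that also satisfy $\mathrm{sw}(z)\ge q_0$.*

For a set $\mathcal Z$ of patterns, let
$$
R_n(\mathcal Z)=\inf_{\tilde f}\ \sup_{f\in W,\ z\in\mathcal Z}E\|\tilde f-f\|^2,
$$
where the estimators may use $\mu,\sigma,\beta$ and $Q$. Let $\bar v$ be the least concave majorant of $v$ on $[0,1]$.

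**Theorem 2 (Exact minimax risk).**

*(a) For every nonempty open set $\mathcal U$ of profiles,*
$$
R_n(\{z:p_z\in\mathcal U\})/P_n\to\sup_{p\in\mathcal U}\mathcal V(p)^s .
$$

*(b) For every $\tau\in(0,1/2)$,*
$$
R_n(\{z:\bar z\le\tau\})/P_n\to\bar v(\tau)^s .
$$
*The limit is unchanged if one also imposes $\mathrm{sw}(z)\ge q_0$, with $0<q_0<\tau$.*

*(c) If $\tau_n\to0$, then*
$$
\frac{R_n(\{z:\bar z\le\tau_n\})}{P_n}\to
\begin{cases}
1&\text{if }\tau_n/r_n\to0,\\[2pt]
\big(1-\frac{\gamma}{e^\gamma-1}\big)^{-s}&\text{if }\tau_n/r_n\to\infty .
\end{cases}
$$

Three consequences follow. First, applying (a) to small balls shows that $\mathcal V(p)$ measures the difficulty of arrangements near $p$. Comparing clouds with scatter therefore means comparing $\int v(p)$ with $v(\int p)$. Here "scatter" means a nearly constant profile. The statistician is not told that the spikes are exactly identically distributed.

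Second, the supremum behind (b) is attained by a profile with at most two values. A worst arrangement is thus either even scatter, or clouds of one density on a background of another. By Theorem 1, the risk in (b) is attained without knowing $\tau,\beta$ or $Q$. Under the switching condition, $\mu$ and $\sigma$ need not be known either.

Third, the cost jumps when the number of spikes passes the order $nr_n=n^{(\beta+1)/(2\beta+1)}$. Far fewer spikes cost nothing, wherever they are placed. Far more inflate the variance by at least $v(0)>1$, even if their proportion tends to zero. For $\mu=\sigma$ this factor is about $2.39$.

### 4.2 Results for clouds and scatter

**Theorem 3 (The worst arrangement).** *The function $v$ exceeds $1$, is symmetric about $1/2$, and is strictly increasing on $[0,1/2]$. Moreover:*

*(a) If $\mu\ge3.6\,\sigma$, then $v$ is strictly concave. Hence $\mathcal V(p)<v(\int p)$ for every profile that is not almost everywhere constant.*

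*(b) If $\mu\le\sigma$, then $\bar v(\tau)>v(\tau)$ for all sufficiently small $\tau>0$.*

*(c) Fix $\tau\in(0,1/2)$. As $\gamma\to0$,*
$$
v(\tau)\sim\frac{2}{\gamma(1-2\tau)^2},\qquad \bar v(\tau)\sim\frac{48\,\tau}{\gamma^2}.
$$
*The latter is attained asymptotically by clouds of density $1/2$ covering a fraction $2\tau$ of the domain. As $\gamma\to\infty$,*
$$
v(\tau)-1\sim\{\pi\gamma\,\tau(1-\tau)/2\}^{1/2}e^{-\gamma/8}.
$$

Dang et al. simulate values of $\mu/(6\sigma)$ between $0.2$ and $2$. Part (a) covers all values from $0.6$ upward, where clumping makes the problem strictly easier for an optimal estimator. For weak spikes the ordering is reversed, and clouds inflate the variance by an unbounded factor relative to scatter.

## 5. Discussion

The cost of an arrangement of spikes is the average of $v$ over its local densities. Clouds can be harder than scatter at overall proportion $\tau$ exactly when $\bar v(\tau)>v(\tau)$. This criterion holds at every height. For $1<\mu/\sigma<3.6$, however, we have not located the height at which $v$ becomes concave, nor proved that there is only one such transition.

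The results let $n\to\infty$ at fixed height. Ignoring the spikes adds at most $\mu\sqrt\tau$ to the $L_2$ error of a filter, so the large constants in Theorem 3(c) matter only in large samples. We report no finite-sample experiments. Non-periodic curves and the size-varying spikes of Dang et al. are not treated.

## Supplementary Material: Proofs and technical details

Constants $c,C$ may change from line to line and do not depend on $n,f,z$. An event is *typical* if its complement has probability $O(n^{-L})$ for every $L$, uniformly over the parameters considered.

### A.1 Proof of Theorem 1

We begin with the properties of $\psi_p$.

**Lemma 1.** *For $p\in[0,1]$ we have $0<I(p)<1$ and*
$$
E_0\psi_p=E_1\psi_p=0,\qquad E_p\psi_p'=1,\qquad E_p\psi_p^2=\sigma^2v(p).
$$
*When $\sigma=1$, for every real $d$,*
$$
E_p(-g_p'/g_p-dS_p)^2=I(p)+\{d-\mu h(p)\}^2J(p). \tag{5}
$$
*The functions $J,h,v$ are smooth on $[0,1]\times K$. On that set, $\psi_p(\xi)$ and its derivatives of order at most two in $(\xi,p,\mu,\sigma)$ are bounded by $Ce^{C|\xi|}$.*

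*Proof.* By scaling, take $\sigma=1$. From $E_pS_p=0$ and $E_1S_p-E_0S_p=J(p)$ we get $E_0M_p=0$ and $E_1M_p=1$. Since $\mathrm{Var}_pM_p=1/J(p)$, the variance decomposition gives
$$
h(p)=(1-p)\mathrm{Var}_0M_p+p\,\mathrm{Var}_1M_p>0 .
$$
The function $\chi=\xi-\mu M_p$ has mean zero under both components. It is therefore orthogonal in $L_2(g_p)$ to $1$, $S_p$ and $M_p$. Hence
$$
E_p\chi^2=\mathrm{Var}_p\,\xi-\mu^2\mathrm{Var}_pM_p=1+\gamma p(1-p)-\gamma/J(p)=I(p).
$$
This is positive because $M_p$ is not affine.

Next, $-g_p'/g_p=\xi-\mu\pi_p=\chi+\mu h(p)S_p$. This gives (5). Integration by parts gives $E_p\chi'=E_p\{\chi\,(-g_p'/g_p)\}=I(p)$.

Finally, $S_p=(\mathcal L-1)/(1-p+p\mathcal L)$, where $\mathcal L=\phi_1/\phi_0$ is the exponential of an affine function of $\xi$. The denominator is at least $\min(1,\mathcal L)$, which yields the derivative bounds and the smoothness. ∎

We also use Whittle's (1960) inequalities. For independent centered variables with uniformly bounded moments of each order, the $l$th absolute moment ($l\ge2$) of a linear form or a centered quadratic form is at most $C_l\|a\|_2^l$. Here $\|a\|_2$ is the Euclidean norm of its coefficients.

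Put $\kappa=1/(20\bar\beta+20)$ and $\eta=n^{-1/4+\kappa}$. By Markov's inequality, polynomially many such forms are simultaneously bounded by $n^\kappa\|a\|_2$ on a typical event.

**Step 1: the parameters.** This step is needed only with S0. The map $(q,\mu,\sigma)\mapsto G_{q,\mu,\sigma}$ is injective. Indeed, equality on $[0,1]$ extends to $\mathbb R$ by analyticity, the decay at infinity determines $\sigma$, and then $q$ and $\mu$ are determined.

Its derivative is also injective, because the functions
$$
\cos\mu t-1,\qquad qt\sin\mu t,\qquad t^2(1-q+q\cos\mu t)
$$
are linearly independent. So the map has a Lipschitz inverse on the compact parameter set.

Since $\sum_i|f(x_{i+1})-f(x_i)|\le\|f'\|\le\sqrt Q$, we have $E\hat G=G_{\mathrm{sw}(z),\mu,\sigma}+O(1/n)$. Separating even and odd $i$ gives $E\|\hat G-E\hat G\|^l\le C_ln^{-l/2}$. Thus, typically,
$$
|\hat\mu-\mu|+|\hat\sigma-\sigma|\le C\eta^2 .
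$$
When the parameters are known, put $(\hat\mu,\hat\sigma)=(\mu,\sigma)$.

**Step 2: the pilot.** Let $t_b$ be the mean of $f$ on $B_b$, and let $\delta_b=\int_{B_b}|f'|$. Then $|f-t_b|\le\delta_b$ on $B_b$. By Cauchy–Schwarz, $\sum_b\delta_b^2\le Cn^{-1/2}$. Hence
$$
\max_b\delta_b\le C\eta,\qquad\sum_b|B_b|\delta_b^2\le C/n .
$$
Consider the block averages of the functions
$$
\xi,\quad\xi^2,\quad\xi^3,\quad e^{C|\xi|},\quad\psi_{p_b},\quad\psi'_{p_b},\quad\partial_p\psi_{p_b},
$$
evaluated at the $\xi_i$. Their means are the corresponding $E_{p_b}$-expectations. Typically, all these averages are within $C\eta$ of their means. We work on this event.

The criterion of S1 is $O(\eta)$ at $p_b$, and therefore also at $\check p_b$. Put $d=\check p_b-p_b$ and $m=1-\check p_b-p_b$. The differences between the values of $p(1-p)$ and of $p(1-p)(1-2p)$ at these two points are, respectively,
$$
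dm\qquad\text{and}\qquad-\tfrac12d(1-d^2-3m^2).
$$
Both are $O(\eta)$, and $|m|\le1$, so $d(1-d^2)=O(\eta)$. Thus $d$ is within $O(\eta)$ of $\{-1,0,1\}$.

Since $\bar y_b=t_b+\mu p_b+O(\eta)$, each $\tilde t_b-t_b$ is within $O(\eta)$ of an integer multiple of $\hat\mu$. As $t_{b+1}-t_b=O(\eta)$, the first condition in S2 makes this multiple the same for all $b$. As $0\le\bar z<1/2$, the second condition makes it zero. Therefore
$$
\tilde t_b-t_b=O(\eta),\qquad\tilde p_b-p_b=O(\eta),\qquad\hat V=V+O(\eta),
$$
where $V=\mathcal V(p_z)$.

**Step 3: the corrected levels.** Let $\zeta_b$ be the block average of $\psi_{p_b}(\xi_i)$. By Lemma 1, the $\zeta_b$ are independent and centered, with variances $\sigma^2v(p_b)/m_b$.

In the average computed in S3, replace $(\hat\mu,\hat\sigma)$ by $(\mu,\sigma)$ and $f(x_i)$ by $t_b$. This changes it by $O(\eta^2+\delta_b)$. A Taylor expansion turns the resulting average into
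$$
\zeta_b+(\tilde p_b-p_b)\,\overline{\partial_p\psi_{p_b}}-(\tilde t_b-t_b)\,\overline{\psi'_{p_b}}+O(\eta^2),
$$
where bars denote block averages.

Differentiating $E_0\psi_p=E_1\psi_p=0$ in $p$ shows that the first barred average is $O(\eta)$. The second is $1+O(\eta)$. The truncation is thus inactive, and $Y=t_b+\zeta_b+O(\eta^2+\delta_b)$ on $B_b$. With $\zeta=\sum_b\zeta_b1_{B_b}$, we have, typically,
$$
Y=f+\zeta+\rho,\qquad\|\rho\|^2\le Cn^{-1+4\kappa}. \tag{6}
$$

**Step 4: the filter.** For each candidate $\Lambda$, put
$$
r(\Lambda)=\|f-\Lambda f\|^2+\frac{\sigma^2V}n\sum_j\lambda_j^2\ \ge\ \frac{cT}n\ \ge\ cn^{-1+10\kappa}.
$$
The $j$th Fourier coefficient of $\zeta$ has mean square
$$
\sum_b\frac{\sigma^2v(p_b)}{m_b}\Big|\int_{B_b}e^{-2\pi \mathrm{i}jx}dx\Big|^2=\frac{\sigma^2V}n\{1+O(j^2/n)\}.
$$
Moreover, $\sqrt n\,\zeta$ has coordinates $\sqrt{m_b}\,\zeta_b$ in the orthonormal system $|B_b|^{-1/2}1_{B_b}$, and these have bounded moments of every order.

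Whittle's inequalities now give the following, typically and for all candidates at once:
$$
\langle\Lambda^l\zeta,\zeta\rangle=\frac{\sigma^2V}n\sum_j\lambda_j^l+o(T/n)\quad(l=1,2),
$$
$$
|\langle\Lambda^l(f-\Lambda f),\zeta\rangle|\le n^{\kappa-1/2}\|f-\Lambda f\|\quad(l=0,1).
$$
Put $e=\zeta+\rho$. Since $\|\rho\|^2=o(r(\Lambda))$, it follows that
$$
\|\Lambda Y-f\|^2=(1+o(1))r(\Lambda),\qquad\langle e,f-\Lambda f\rangle=o(r(\Lambda)),
$$
$$
\langle e,\Lambda e\rangle=\frac{\hat\sigma^2\hat V}n\sum_j\lambda_j+o(r(\Lambda)).
$$
The identity
$$
\|Y-\Lambda Y\|^2=\|e\|^2+\|\Lambda Y-f\|^2+2\langle e,f-\Lambda f\rangle-2\langle e,\Lambda e\rangle
$$
shows that the criterion of S4 equals $\|e\|^2+(1+o(1))r(\Lambda)$. Hence, typically,
$$
\|\hat f-f\|^2\le(1+o(1))\min_\Lambda r(\Lambda)\le(1+o(1))P_nV^s .
$$
The last step is (3), whose filter is a candidate for large $n$.

Finally, each $\Lambda$ is a contraction that fixes constants, and $|Y-\bar y|\le C\sqrt n$ always. So $\|\hat f-f\|\le C(\sqrt n+|\bar\xi|)$, and the complement of the typical event contributes $o(P_n)$ to the risk. ∎

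The same crude bound shows that $E\|\rho\|^2\le Cn^{-1+4\kappa}$, which we use below.

### A.2 Proof of Theorem 2

Take $\sigma=1$.

**Step 1: a lower bound for one profile.** Let $p$ be a step profile with values in $(0,1)$. Put $V=\mathcal V(p)$ and $\Omega=\Omega_V$. We use a localized prior for $f$, in the manner of Golubev and Nussbaum (1990), and let the spike density move against $f$.

The periodic Sobolev functions whose derivatives of order below $\beta$ vanish at $0$ form a subspace of codimension $\beta$. Let $\varphi_1,\varphi_2,\dots$ be the orthonormal eigenfunctions of the form $\|\varphi^{(\beta)}\|^2$ on this subspace. The periodic eigenvalues are $(2\pi\lfloor j/2\rfloor)^{2\beta}$. The min–max principle therefore gives
$$
\|\varphi_j^{(\beta)}\|^2\le\{\pi(j+\beta)\}^{2\beta}.
$$

Fix $\delta\in(0,1)$ and a large $A$. Take disjoint cells $D$ of length $A/\Omega$, on each of which $p$ has a constant value $p_D$, covering all but $O(1/\Omega)$ of $[0,1]$. Then $\sum_Dv(p_D)\sim V\Omega/A$. Let $\varphi_{Dj}$ be $\varphi_j$ moved to $D$, normalized in $L_2$ and extended by zero.

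Let $X$ have a smooth compactly supported density with $EX^2<1$ and Fisher information at most $1+\delta$. A smoothly truncated normal density will do. Put $u_j=\pi(j+\beta)/A$. With independent copies $X_{Dj}$ of $X$, define
$$
f=\sum_D\sum_{j:u_j<1}\theta_{Dj}\varphi_{Dj},\qquad
\theta_{Dj}=\Big\{\frac{v(p_D)}n(u_j^{-\beta}-1)\Big\}^{1/2}X_{Dj}.
$$
For fixed $A$, we have $\|f\|_\infty=O(\sqrt{\Omega/n})=O(r_n)$. Given $f$, draw the $z_i$ independently with
$$
\Pr(z_i=1\mid f)=p(x_i)-\mu\,h(p(x_i))\,f(x_i). \tag{7}
$$

We first check the constraints. We have
$$
E\|f^{(\beta)}\|^2\le EX^2\,\frac{\Omega^{2\beta}}n\sum_Dv(p_D)\sum_{j:u_j<1}(u_j^\beta-u_j^{2\beta}).
$$
By (2) and a Riemann sum, the right side tends to $Q\,EX^2<Q$ as $n\to\infty$ and then $A\to\infty$. Also, $\|f^{(\beta)}\|^2$ is a sum of $O(\Omega)$ independent terms of size $O(1/\Omega)$. For large $A$, Hoeffding's inequality shows that $f\in W$ typically.

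The same inequality shows that, typically, $\|p_z-p\|_1$ and $|\mathrm{sw}(z)-2\int p(1-p)|$ are smaller than any fixed positive number.

We next bound the Bayes risk. Given $f$, the $y_i$ are independent. In cell $D$ their densities are $g_{p'}(\cdot-t)$, with $t=f(x_i)$ and $p'=p_D-\mu h(p_D)t$. By (5), the Fisher information for $t$ is
$$
I(p')+\gamma\{h(p')-h(p_D)\}^2J(p')=I(p_D)+o(1).
$$
Since $\sum_i\varphi_{Dj}(x_i)^2\sim n$, the information for $\theta_{Dj}$ is eventually at most $(1+\delta)n/v(p_D)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a scalar parameter below by the reciprocal of the sum of the prior information and the expected sample information. Applied conditionally on the other coordinates, it gives, for every estimator,
$$
E(\tilde\theta_{Dj}-\theta_{Dj})^2\ge\frac{v(p_D)(1-u_j^\beta)}{(1+\delta)n}.
$$
By Bessel's inequality, the Bayes risk for $f$ is at least
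$$
\frac{1+o(1)}{1+\delta}\,\frac{V\Omega}{\pi n}\cdot\frac\pi A\sum_{j:u_j<1}(1-u_j^\beta).
$$
The last factor tends to $\beta/(\beta+1)$ as $A\to\infty$.

On the support of the prior $\|f\|\le1$, so estimators may be projected onto the unit ball of $L_2$. The loss is then at most $4$, and atypical events contribute $o(P_n)$. Let $A\to\infty$ and $\delta\to0$, and use (2). We obtain
$$
\liminf_n\frac{R_n(\mathcal Z_n)}{P_nV^s}\ge1 \tag{8}
$$
whenever the pattern drawn from (7) typically belongs to $\mathcal Z_n$.

**Step 2: parts (a) and (b).** In (a), the upper bound is Theorem 1. For the lower bound, step profiles with values in $(0,1)$ are dense in $\mathcal U$, the functional $\mathcal V$ is continuous, and (8) applies to each such profile.

For (b), we use the symmetry and monotonicity of $v$, proved independently in A.3. They imply that $\bar v$ is nondecreasing on $[0,1/2]$. By Jensen's inequality,
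$$
\mathcal V(p_z)\le\bar v(\bar z)\le\bar v(\tau),
$$
so Theorem 1 gives the upper bound.

They also imply that, on $[0,1/2]$, $\bar v$ is the least concave majorant of the restriction of $v$. Hence $\bar v(\tau)=\mathcal V(p^*)$ for a step profile $p^*$ with mean $\tau$ and at most two values, both in $[0,1/2]$.

Approximate $p^*$ by step profiles $p$ with values in $(0,1/2]$ and $q_0<\int p<\tau$. These satisfy $2\int p(1-p)\ge\int p>q_0$. So (8) applies, with or without the switching condition.

**Step 3: part (c) when $\tau_n/r_n\to\infty$.** We have $\mathcal V(p_z)\le v(0)+C\tau_n$ and $J(0)=e^\gamma-1$. Theorem 1 gives the upper bound.

For the lower bound, repeat Step 1 with $p\equiv\tau_n/2$. This is allowed because $I,J,h$ are smooth on the closed interval $[0,1]$. Since $\|f\|_\infty=o(\tau_n)$, the probabilities in (7) eventually lie in $[\tau_n/3,2\tau_n/3]$. Chernoff's bound gives $\Pr(\bar z>\tau_n)\le e^{-cn\tau_n}$, so (8) applies.

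**Step 4: part (c) when $\tau_n/r_n\to0$.** The lower bound is the spike-free one. For the upper bound, we use the ordinary smoother unless it departs too far from the corrected one.

Let $\bar Y$ be the step function of the raw block means, and write $\bar Y=\bar Y^0+\mu p_z$. Let $\Lambda=\Lambda_{\beta,T}$ be the filter in (3) for $V=1$. Choose $L\to\infty$ with $L\le\log n$ and $L^2\tau_n=o(r_n)$. Put $\Lambda'=\Lambda_{\beta,LT}$ and $H=L^2r_n$. Define $\tilde f(x)$ as the projection of $\Lambda\bar Y(x)$ onto
$$
[\Lambda'Y(x)-H,\ \Lambda'Y(x)+H].
$$

Write $e_0=\Lambda\bar Y^0-f$ and $e_1=\Lambda'Y-f$. Where $|e_1|\le H$, this interval contains $f(x)$, so the error is at most $\min(|e_0+\mu\Lambda p_z|,2H)$. The projection is 1-Lipschitz in the center of the interval. Hence, everywhere,
$$
|\tilde f-f|\le|e_0|+\min(\mu|\Lambda p_z|,2H)+(|e_1|-H)_+ .
$$
We bound the three terms.

* Up to an error of norm $O(n^{-1/2})$, $\bar Y^0$ is $f$ plus centered noise whose Fourier coefficients have mean square at most $1/n$. By (3), $E\|e_0\|^2\le(1+o(1))P_n$.
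* The second differences of $(\lambda_j)$ have absolute sum $O(1/T)$. So the kernel of $\Lambda$ is bounded by $C\min\{T,1/(Tx^2)\}$ on $[-1/2,1/2]$, and has bounded $L_1$ norm. The squared norm of the second term is therefore at most $2H\mu\|\Lambda p_z\|_1\le CH\tau_n=o(r_n^2)$.
* The third term is at most $|e_1-\Lambda'\zeta|+(\Lambda'\zeta)^2/H$. By (6) and $L\to\infty$, $E\|e_1-\Lambda'\zeta\|^2=o(r_n^2)$. By Whittle's inequality, $E(\Lambda'\zeta(x))^4/H^2\le C(LT/n)^2/H^2=O(r_n^2/L^2)$.

Minkowski's inequality gives $E\|\tilde f-f\|^2\le(1+o(1))P_n$. ∎

### A.3 Proof of Theorem 3

Take $\sigma=1$, put $a=\mu/2$ and $w=1-2p$, and measure residuals from the midpoint: $t=\xi-a$. With $\phi$ the standard normal density and $U=\tanh(at)$,
$$
g_{1/2}=e^{-a^2/2}\phi(t)\cosh(at),\qquad g_p=g_{1/2}(1-wU),\qquad\phi_1-\phi_0=2g_{1/2}U .
$$
The law of $U$ under $g_{1/2}$ is symmetric. Therefore $J(p)=4F(w^2)$ and $I(p)=\mathcal I(w^2)$, where
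$$
F(u)=E_{1/2}\frac{U^2}{1-uU^2},\qquad\mathcal I(u)=1+a^2-a^2\Big\{u+\frac1{F(u)}\Big\}. \tag{9}
$$

**An integral representation.** The function $F(u)=E_{1/2}(U^{-2}-u)^{-1}$ is analytic and has no zeros on $\mathbb C\setminus[1,\infty)$. For $\operatorname{Im}u>0$, Cauchy–Schwarz gives
$$
\operatorname{Im}F(u)=\operatorname{Im}u\cdot E_{1/2}|U^{-2}-u|^{-2}>\operatorname{Im}u\cdot|F(u)|^2 .
$$
Thus $\mathcal I$ maps the upper half-plane into itself, and it is real and analytic on $(-\infty,1)$.

By Nevanlinna's theorem (Donoghue, 1974, Chapter II), such a function has the form
$$
c_0+c_1u+\int_{[1,\infty)}\Big(\frac1{y-u}-\frac1y\Big)\,d\tilde\nu(y),
$$
with $c_1\ge0$, $\tilde\nu\ge0$ and $\int y^{-2}d\tilde\nu<\infty$. Substituting $x=1/y$, and placing mass $c_1$ at zero, gives
$$
\mathcal I(u)=\mathcal I(0)+\int_{[0,1]}\frac u{1-xu}\,d\nu(x),\qquad u<1, \tag{10}
$$
for a finite nonzero positive measure $\nu$.

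So $\mathcal I$ is strictly increasing. Together with Lemma 1, this proves the first sentence of the theorem.

**Part (a).** Regard $I$ as a function of $w\in(-1,1)$, and put $k_x(w)=w^2/(1-xw^2)$. Then
$$
k_x'=\frac{2w}{(1-xw^2)^2},\qquad k_x''=\frac{2(1+3xw^2)}{(1-xw^2)^3}>0,\qquad
\frac{2k_x'^2}{k_x''}=\frac{w^2}{1-xw^2}+\frac{3w^2}{1+3xw^2}.
$$
By (10) and Cauchy–Schwarz,
$$
2I'^2\le I''\int\frac{2k_x'^2}{k_x''}\,d\nu=I''\{I-\mathcal I(-3w^2)\}\le I''\{I-\mathcal I(-3)\}.
$$
Since $(1/I)''=(2I'^2-II'')/I^3$ and $I''>0$, the function $v$ is strictly concave whenever $\mathcal I(-3)>0$.

Write $4F(-3)=1-\Xi$. By (9), $\mathcal I(-3)>0$ is equivalent to $(1+\mu^2)\Xi<1$. Now
$$
\Xi=E_{1/2}\frac{1-U^2}{1+3U^2}\le\frac{e^{-a^2/2}}{\sqrt{2\pi}}\int_{\mathbb R}\frac{\cosh(at)\,dt}{1+4\sinh^2(at)}=\sqrt{\frac\pi2}\,\frac{e^{-\mu^2/8}}\mu .
$$
The function $\sqrt{\pi/2}\,(\mu+1/\mu)e^{-\mu^2/8}$ decreases on $[2,\infty)$ and is below $0.97$ at $\mu=3.6$. This proves strict concavity. The claim about profiles is Jensen's inequality.

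**Part (b).** Let $\gamma\le1$. We show that the tangent to $v$ at $0$ passes below $v(1/2)$. Derivatives are now taken in $p$. We have
$$
J'(0)=-E_0(\phi_1/\phi_0-1)^3=-(e^\gamma-1)^2(e^\gamma+2),
$$
so $v'(0)=\gamma(e^\gamma+1)v(0)^2$. Also,
$$
I(0)=1-\frac{\gamma}{e^\gamma-1}\ge\frac\gamma2-\frac{\gamma^2}{12}\ge\frac{5\gamma}{12}.
$$
Hence $v(0)+v'(0)/2<14/\gamma$.

In terms of the Hermite polynomials $\mathrm{He}_k$,
$$
-g_{1/2}'-\frac{\phi_1-\phi_0}{2a}=\phi(t)\sum_{k\text{ even}}\frac{k\,a^k}{(k+1)!}\,\mathrm{He}_{k+1}(t).
$$
Use (5) with $d=1/(2a)$, the bound $g_{1/2}\ge e^{-a^2/2}\phi$, and $a^2\le1/4$. This gives
$$
I(1/2)\le e^{a^2/2}\sum_{k\text{ even}}\frac{k^2a^{2k}}{(k+1)!}\le e^{1/8}a^4\Big(\frac23+\frac2{225}\Big)<\frac{\gamma^2}{20}.
$$
Thus $v(1/2)>20/\gamma^2>v(0)+v'(0)/2$. For small $\tau>0$ it follows that
$$
\bar v(\tau)\ge(1-2\tau)v(0)+2\tau v(1/2)>v(\tau).
$$

**Part (c).** Under $g_{1/2}$, $U^2$ has the law of $\tanh^2(a^2+aZ)$, with $Z$ standard normal. As $a\to0$, Taylor's formula gives
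$$
E_{1/2}U^2=a^2-a^4+\tfrac53a^6+O(a^8),\qquad E_{1/2}U^4=3a^4+O(a^6),\qquad E_{1/2}U^6=O(a^6).
$$
By (9), $\mathcal I(0)\sim\tfrac23a^4$, and $\mathcal I(u)\sim2ua^2$ for fixed $u\in(0,1)$. This gives $v(1/2)\sim24/\gamma^2$ and the stated expansion of $v(\tau)$.

For any $p_1\in(0,1/2)$, monotonicity and symmetry give $v(p)\le v(p_1)+p\,v(1/2)/p_1$ on $[0,1]$. Therefore
$$
2\tau\,v(1/2)\le\bar v(\tau)\le v(p_1)+\frac{\tau}{p_1}\,v(1/2).
$$
Letting $\gamma\to0$ and then $p_1\uparrow1/2$ gives $\bar v(\tau)\sim48\tau/\gamma^2$. The left side is the contribution of the clouds described in the theorem.

Finally, let $\gamma\to\infty$ and put
$$
m=E_\tau\{\pi_\tau(1-\pi_\tau)\}=\tau(1-\tau)-\tau^2(1-\tau)^2J(\tau).
$$
Substituting $x=at$ and using dominated convergence,
$$
m=\tau(1-\tau)e^{-a^2/2}\int\frac{\phi(t)\,dt}{(1-\tau)e^{-at}+\tau e^{at}}\sim\Big\{\frac{\pi\tau(1-\tau)}{2\gamma}\Big\}^{1/2}e^{-\gamma/8}.
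$$
By (4), $h(\tau)=\tau(1-\tau)m/\{\tau(1-\tau)-m\}\sim m$. Hence $v(\tau)-1\sim\gamma m$, as claimed. ∎
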